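# A chain-rule proof that minimal class-focused DAGs suffice for classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Mihaljević, Bielza and Larrañaga (2018) showed that every Bayesian network structure yields the same class posterior as some *minimal class-focused* directed acyclic graph (MC-DAG), in which only children of the class variable have parents. Their proof reverses arcs one at a time and tracks conditional independences through two nested inductions. We prove the theorem with a single application of the chain rule. The proof applies directly to arbitrary DAGs and needs no result on d-separation or Markov equivalence. Separately, we make precise the sense in which the MC-DAG space is the smallest sufficient one: two MC-DAGs are classification-equivalent exactly when they are Markov equivalent.

**Keywords:** Bayesian network classifier; classification equivalence; chain rule.

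## 1. Introduction

A Bayesian network classifier (Friedman et al., 1997) predicts a class $C$ from predictors $\mathbf{X}$ through the posterior $P(C \mid \mathbf{x})$. Different directed acyclic graphs (DAGs) can yield the same posterior, and a structure learning algorithm gains nothing for classification by visiting more than one of them. Acid et al. (2005) named this relation *classification equivalence*. They showed that, with complete data, one may keep only the arcs that enter $C$ or a child of $C$, obtaining a *class-focused* DAG (C-DAG).

Mihaljević et al. (2018) showed that the arcs entering $C$ are also unnecessary. Their main theorem (their Proposition 5) states that each C-DAG is classification-equivalent to a *minimal* C-DAG (MC-DAG), and it justifies the search space of their learning algorithm. The proof has an outer induction that reverses one arc into $C$ per step. An inner induction adds compensating arcs and examines the v-structures and independences that each one affects. We know of no other published proof. Sugahara and Ueno (2021, Lemma 1) quote the result for learning augmented naive Bayes classifiers, and Sugahara et al. (2026) also search among structures in which $C$ has no parents.

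A second route can be assembled from older results. Wettig et al. (2003) and Roos et al. (2005) observed that restricting a network to the Markov blanket of $C$ and fully connecting the parents of $C$ preserves the conditional model. One can then turn the arcs into $C$ around by successive covered arc reversals (Chickering, 1995), a special case of arc reversal by Bayes' rule (Shachter, 1986). This route also passes through a sequence of intermediate graphs.

In this paper we first prove the theorem by writing down the final graph and comparing the two posteriors in one line. The graph is that of Mihaljević et al., and the cancellation of factors that do not involve $C$ is the usual Markov blanket computation (Pearl, 1988). Our contribution is to note that the chain rule does all the remaining work, so that no intermediate graph, independence statement or prior reduction to C-DAGs is needed. Second, we address the description of the MC-DAG space as the smallest sufficient one, of which Mihaljević et al. proved only the sufficiency. We do not revisit their search operators or experiments.

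Section 2 fixes notation. Section 3 contains the proof of the theorem. Section 4, on which that proof does not depend, treats minimality. Section 5 concludes.

## 2. Preliminaries

All graphs have the node set $\mathbf{V} = \{C\} \cup \mathbf{X}$. The class $C$ is discrete, and each predictor is discrete or real-valued. Lowercase letters denote values. With real-valued predictors, probabilities are to be read as densities, sums as integrals, and equalities as holding almost everywhere.

We write $\mathbf{Pa}_{\mathcal{G}}(V)$ and $\mathbf{Ch}_{\mathcal{G}}(V)$ for the parents and children of $V$ in $\mathcal{G}$, and $\mathbf{pa}_{\mathcal{G}}(v)$ for the values of the parents. A directed graph is acyclic if and only if it has a *topological order*, that is, an order of its nodes in which every arc points forward.

A DAG $\mathcal{G}$ and a distribution $P$ on $\mathbf{V}$, which need not factorize according to $\mathcal{G}$, define the distribution

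$$P_{\mathcal{G}}(c, \mathbf{x}) = \prod_{V \in \mathbf{V}} P(v \mid \mathbf{pa}_{\mathcal{G}}(v)). \tag{1}$$

We take $P$ to be strictly positive, so that all conditionals exist, and allow zeros in Section 3.2. For fixed $\mathbf{x}$, the symbol $\propto$ denotes equality up to a positive factor that does not depend on $c$. Only the factors of $C$ and of its children in (1) involve $c$, so $P_{\mathcal{G}}(c \mid \mathbf{x})$ is proportional to their product.

## 3. Sufficiency of minimal C-DAGs

We need three notions from earlier work.

**Definition 1 (Acid et al. (2005))** *DAGs $\mathcal{G}$ and $\mathcal{H}$ are classification-equivalent if $P_{\mathcal{G}}(c \mid \mathbf{x}) = P_{\mathcal{H}}(c \mid \mathbf{x})$ for all $P$, $c$ and $\mathbf{x}$.*

**Definition 2 (Acid et al. (2005))** *A C-DAG is a DAG in which every arc ends at $C$ or at a child of $C$.*

**Definition 3 (Mihaljević et al. (2018))** *An MC-DAG is a DAG in which every arc ends at a child of $C$.*

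In particular, $C$ has no parents in an MC-DAG.

### 3.1 Converting a DAG into an MC-DAG

**Definition 4** *Let $\mathcal{H}$ be a DAG and let $\mathbf{Y} = (Y_1, \ldots, Y_k)$, with $k \geq 0$, list the parents of $C$ in $\mathcal{H}$ in any order. The conversion of $\mathcal{H}$ along $\mathbf{Y}$ is the directed graph $\mathcal{G}$ in which:*

1. *each $Y_i$ has the parents $C, Y_1, \ldots, Y_{i-1}$;*
2. *each $Z \in \mathbf{Ch}_{\mathcal{H}}(C)$ has the same parents as in $\mathcal{H}$;*
3. *all other nodes, including $C$, have no parents.*

The rules do not conflict, since no node of a DAG is both a parent and a child of $C$. The following is the theorem of Mihaljević et al., stated for all DAGs.

**Proposition 5** *For every DAG $\mathcal{H}$, any conversion $\mathcal{G}$ of $\mathcal{H}$ is an MC-DAG that is classification-equivalent to $\mathcal{H}$.*

**Proof** Take a topological order of $\mathcal{H}$ and move $C, Y_1, \ldots, Y_k$ to the front, in that order. Every arc of $\mathcal{G}$ now points forward, so $\mathcal{G}$ is acyclic. Every node with a parent in $\mathcal{G}$ has $C$ as a parent, so $\mathcal{G}$ is an MC-DAG.

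Fix $P$ and $\mathbf{x}$, and let $f(c) = \prod_{Z \in \mathbf{Ch}_{\mathcal{H}}(C)} P(z \mid \mathbf{pa}_{\mathcal{H}}(z))$. By (1) and the chain rule,

$$P_{\mathcal{G}}(c \mid \mathbf{x}) \;\propto\; f(c)\, P(c) \prod_{i=1}^{k} P(y_i \mid c, y_1, \ldots, y_{i-1}) \;=\; f(c)\, P(c, \mathbf{y}) \;\propto\; f(c)\, P(c \mid \mathbf{y}) \;\propto\; P_{\mathcal{H}}(c \mid \mathbf{x}). \tag{2}$$

Both ends sum to one over $c$, so they are equal. ■

### 3.2 Zero probabilities and parameter estimates

The same computation covers distributions with zeros. Give each conditional distribution on a null event an arbitrary value, using the same one wherever the two graphs share a factor. The identities

$$P(c) \prod_{i=1}^{k} P(y_i \mid c, y_1, \ldots, y_{i-1}) = P(c, \mathbf{y}) = P(\mathbf{y})\, P(c \mid \mathbf{y})$$

remain true, because every arbitrary factor is preceded by a zero factor. Suppose that both posteriors exist at $\mathbf{x}$, that is, $P_{\mathcal{G}}(\mathbf{x}) > 0$ and $P_{\mathcal{H}}(\mathbf{x}) > 0$. Each factor dropped in (2), including $P(\mathbf{y})$, is a factor of $P_{\mathcal{G}}(\mathbf{x})$ or of $P_{\mathcal{H}}(\mathbf{x})$, and is therefore positive. Hence (2) holds wherever the two posteriors exist.

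The graph $\mathcal{G}$ does not depend on $P$, and different choices of $P$ give the usual forms of the result. Letting $P$ factorize according to $\mathcal{H}$, or to $\mathcal{G}$, shows that each structure represents every posterior that the other does. For discrete data, the empirical distribution gives the result for maximum likelihood parameters. Its mixture with the uniform distribution gives the result for posterior mean parameters under a Bayesian Dirichlet equivalent uniform (BDeu) prior.

### 3.3 Reversing a single arc

Mihaljević et al. derived the theorem from a statement about one reversal (their Proposition 4). We did not need it, but it has an equally direct proof.

**Proposition 6** *Let $\mathcal{H}$ be a C-DAG with an arc $Y \to C$, and let $\mathbf{W} = \mathbf{Pa}_{\mathcal{H}}(C) \setminus \{Y\}$. Reversing this arc and adding $W \to Y$ for all $W \in \mathbf{W}$ yields a C-DAG $\mathcal{H}'$ that is classification-equivalent to $\mathcal{H}$.*

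**Proof** In a C-DAG the parents of $C$ have no parents. Moving $\mathbf{W}, C, Y$ to the front of a topological order of $\mathcal{H}$ thus gives a topological order of $\mathcal{H}'$. All new arcs end at $Y$, now a child of $C$, so $\mathcal{H}'$ is a C-DAG. The only change in (1) is that $P(y)\, P(c \mid y, \mathbf{w})$ becomes

$$P(c \mid \mathbf{w})\, P(y \mid c, \mathbf{w}) = P(y \mid \mathbf{w})\, P(c \mid y, \mathbf{w}).$$

The ratio of the two expressions does not depend on $c$, so the posteriors agree. ■

## 4. Minimality of the MC-DAG space

Call a set of DAGs *sufficient* if every DAG is classification-equivalent to one of its members. The MC-DAGs are sufficient by Proposition 5, but they are not minimal under inclusion. For example, with two predictors, both complete DAGs in which $C$ comes first are MC-DAGs with $P_{\mathcal{G}} = P$, so either can be discarded. Minimality does hold for Markov equivalence classes, which are the states of the search of Mihaljević et al. In this section every variable has at least two values.

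Two DAGs are *Markov equivalent* if they impose the same conditional independences. We use two published characterizations:

- DAGs are Markov equivalent if and only if they have the same adjacencies and the same v-structures, that is, configurations $X \to Y \leftarrow Z$ with $X$ and $Z$ non-adjacent (Verma and Pearl, 1990).
- Markov equivalent DAGs are connected by a sequence of DAGs in which each step reverses a covered arc, that is, an arc $X \to Y$ with $\mathbf{Pa}(Y) = \mathbf{Pa}(X) \cup \{X\}$ (Chickering, 1995, Theorem 2).

**Definition 7** *Let $\mathbf{S} \subseteq \mathbf{V}$ have at least two elements. A head of $\mathbf{S}$ in a DAG $\mathcal{G}$ is a node $V \in \mathbf{S}$ with $\mathbf{S} \setminus \{V\} \subseteq \mathbf{Pa}_{\mathcal{G}}(V)$.*

A set has at most one head, since two heads would be parents of each other. The indicator of having a head is the characteristic imset of Studený et al. (2010). We read it off the posterior using parity functions, which Ling and Zhang (2002) and Varando et al. (2018) used to study the expressive power of classifiers.

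**Proposition 8** *Markov equivalent DAGs are classification-equivalent. Conversely, classification-equivalent MC-DAGs are Markov equivalent.*

**Proof** Let $X \to Y$ be covered and let $\mathbf{W}$ be the parents of $X$. The factors of $X$ and $Y$ in (1) multiply to $P(x, y \mid \mathbf{w})$ both before and after the reversal. Chickering's characterization then gives the first claim.

For the converse, choose a strictly positive distribution $U$ under which all variables are independent, together with functions $s_V(v) \in \{-1, 1\}$ of mean zero under $U$. To obtain these, split the range of each variable into two parts and give each part mass $1/2$. For a set $\mathbf{S}$ that contains $C$ and at least one predictor, let

$$\chi = \prod_{V \in \mathbf{S}} s_V(v), \qquad P = (1 + \chi/2)\, U.$$

Summing out any member of $\mathbf{S}$ removes the term with $\chi$. So $P$ is a strictly positive distribution whose marginal on a set $\mathbf{T}$ is $(1 + \chi/2)\, U(\mathbf{t})$ if $\mathbf{S} \subseteq \mathbf{T}$, and $U(\mathbf{t})$ otherwise. Dividing marginals, we get for any DAG $\mathcal{G}$

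$$P(v \mid \mathbf{pa}_{\mathcal{G}}(v)) = \begin{cases} (1 + \chi/2)\, U(v) & \text{if } V \text{ is the head of } \mathbf{S} \text{ in } \mathcal{G}, \\ U(v) & \text{otherwise.} \end{cases}$$

Hence $P_{\mathcal{G}}(c \mid \mathbf{x})$ equals $(1 + \chi/2)\, U(c)$ if $\mathbf{S}$ has a head in $\mathcal{G}$, and $U(c)$ if not. These values differ, so classification-equivalent DAGs agree on which sets containing $C$ have a head.

In an MC-DAG, a set $\mathbf{S}$ of two or more predictors has a head if and only if $\mathbf{S} \cup \{C\}$ does. Indeed, a head of $\mathbf{S}$ has a parent and is therefore a child of $C$, while a head of $\mathbf{S} \cup \{C\}$ cannot be the parentless node $C$. Classification-equivalent MC-DAGs thus agree on all sets.

A pair has a head exactly when its nodes are adjacent. A triple $\{X, Y, Z\}$ with $X$ and $Z$ non-adjacent has a head exactly when $X \to Y \leftarrow Z$. The two MC-DAGs therefore have the same adjacencies and v-structures, and so are Markov equivalent. ■

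**Proposition 9** *Every sufficient set of DAGs meets at least as many Markov equivalence classes as the set of MC-DAGs does.*

**Proof** Let $m$ be the number of classification equivalence classes. By the first claim of Proposition 8, each is a union of Markov equivalence classes, so a sufficient set meets at least $m$ of the latter. Each classification equivalence class contains an MC-DAG by Proposition 5, and all its MC-DAGs are Markov equivalent by Proposition 8. The MC-DAGs thus meet exactly $m$ Markov equivalence classes. ■

## 5. Conclusion

The sufficiency of MC-DAGs rests on one observation. As a function of the class, the factor $P(c \mid \mathbf{y})$ is proportional to $P(c, \mathbf{y})$, which the chain rule expands with $C$ first. This proves the theorem of Mihaljević et al. (2018) for every DAG and every order of the parents of $C$. We also showed that the Markov equivalence classes of MC-DAGs correspond one-to-one to the classification equivalence classes of all DAGs, so no sufficient space has fewer such classes.

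## References

S. Acid, L. M. de Campos, and J. G. Castellano. Learning Bayesian network classifiers: Searching in a space of partially directed acyclic graphs. *Machine Learning*, 59(3):213–235, 2005.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 1995. arXiv:1302.4938.

N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

C. X. Ling and H. Zhang. The representational power of discrete Bayesian networks. *Journal of Machine Learning Research*, 3:709–721, 2002.

B. Mihaljević, C. Bielza, and P. Larrañaga. Learning Bayesian network classifiers with completed partially directed acyclic graphs. *Proceedings of Machine Learning Research*, 72:272–283, 2018.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

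T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59(3):267–296, 2005.

R. D. Shachter. Evaluating influence diagrams. *Operations Research*, 34(6):871–882, 1986.

M. Studený, R. Hemmecke, and S. Lindner. Characteristic imset: A simple algebraic representative of a Bayesian network structure. In *Proceedings of the Fifth European Workshop on Probabilistic Graphical Models*, 2010.

S. Sugahara and M. Ueno. Exact learning augmented naive Bayes classifier. arXiv:2107.03018, 2021.

S. Sugahara, K. Kato, J. Cussens, and M. Ueno. Learning Bayesian network classifiers to minimize class variable parameters. *Journal of Machine Learning Research*, 27(21):1–41, 2026.

G. Varando, C. Bielza, P. Larrañaga, and E. Riccomagno. Markov property in generative classifiers. arXiv:1811.04759, 2018.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990.

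H. Wettig, P. Grünwald, T. Roos, P. Myllymäki, and H. Tirri. When discriminative learning of Bayesian network parameters is easy. In *Proceedings of the Eighteenth International Joint Conference on Artificial Intelligence*, 2003.
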